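# The Exact Price of Secret Training Data in Model-Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model-targeted poisoning attack, an adversary adds training points so that the learner outputs a model of the adversary's choice. The theory of these attacks assumes that the adversary knows the clean training set. We determine exactly what this knowledge is worth against convex learners when the adversary can observe retrained models. Suppose that $n$ points suffice for a fully informed adversary. We give an attack that never sees the training set and reduces the loss-based distance to the target by a factor $\kappa$ using
$$\Big(1+(1+k)\ln\frac{\kappa+k}{1+k}\Big)\,n$$
points in expectation, up to lower-order terms. Here $k$ bounds the asymmetry of the distance. For all $k,\kappa>1$ we prove a matching lower bound, including the constant, for linear SVMs. The earlier guarantee, for the greedy attack of Suya et al., grows linearly in $\kappa$. We also determine the exact worst-case ratio of that attack, which grows as $\kappa^{k/(k+1)}$.

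## 1 Introduction

Many learning systems accept data from outsiders and are retrained regularly. Someone who submits messages to a spam filter cannot read the other users' mail, but can watch how the filter changes. A defender would like to know how much protection the secrecy of the data provides.

*Model-targeted* attacks are a natural setting for this question, because the choice of target model can encode any attacker objective. Suya et al. (2021) gave the first such attack with a convergence guarantee. It repeatedly adds the point on which the loss of the current model most exceeds that of the target. We call it the *greedy attack*. They bounded the number of points it needs to get $\epsilon$-close by a quantity growing like $1/\epsilon$, and they proved a lower bound $n^*$ on the number of points that any attack needs to induce the target.

Two questions remain. First, their attack used up to about twice their computed lower bound in experiments, and they suggested that more efficient attacks might exist. How far from optimal can it be? Second, their threat model gives the adversary the whole training set, which they note is often unrealistic. These questions are linked. The greedy attack uses the clean data only to obtain the current model, so an adversary who merely observes retrained models can run it. We find the optimal attack for such an adversary.

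**Contributions.** Let $\kappa$ be the factor by which the distance to the target must shrink. Let $k$ be the constant in the bi-directional closeness condition (Definition 1). Define
$$\Pi(k,\kappa)=1+(1+k)\ln\frac{\kappa+k}{1+k},\qquad \Gamma(k,\kappa)=1+\Big(1+\frac1k\Big)\big(\kappa^{k/(1+k)}-1\big).$$
Our results concern accuracies that are coarse compared with the influence of a single training point, which is of order $1/N$ for $N$ clean points.

1. We give an attack that needs no access to the clean data and uses about $\Pi n^*$ points against any Lipschitz, strongly convex learner, in any dimension (Theorem 1). It takes a budget as input. A variant without a budget attains the same leading term as $\kappa\to\infty$ (Theorem 2).
2. No attack without the clean data has a ratio below $\Pi$, even against linear SVMs (Theorem 3). If the number of retrainings is bounded, no finite ratio is possible (Proposition 2).
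3. The worst-case ratio of the greedy attack is exactly $\Gamma$ (Theorem 4).

For $k=2$ and $\kappa=1000$, the earlier analysis gives a ratio of $1000$. The true worst case of the greedy attack is $149.5$, and the optimal ratio is about $18.4$.

## 2 Problem Setup

Examples $z=(x,y)$ come from a compact set $\mathcal Z$. Given a multiset $\mathcal D$, the learner returns
$$\arg\min_{\theta\in\Theta}\frac1{|\mathcal D|}\sum_{z\in\mathcal D}f_z(\theta),\qquad f_z(\theta)=l(\theta;z)+C_R\,R(\theta),$$
where $\Theta\subset\mathbb R^d$ is compact and convex. We assume that $f_z(\theta)$ is continuous in $z$ and $\lambda$-strongly convex on $\mathbb R^d$, and that its subgradients at points of $\Theta$ have Euclidean norm at most $L$.

This covers unconstrained SVM and logistic regression with regularizer $\frac\lambda2\|\theta\|^2$. The ball $\Theta$ of radius $\max\|x\|/\lambda$ contains every trained model, and $L=2\max\|x\|$.

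The clean set $\mathcal D_c$ has $N$ points and produces the model $\theta_c$. The target is $\theta_p\in\Theta$. The scale at which one added point can change a loss is
$$\beta=\frac{L^2}{\lambda N}.$$

**Threat Model.** The attack proceeds as follows.

1. The adversary is given $\mathcal Z$, the training procedure, $N$, $\theta_p$ and $\theta_c$, but not $\mathcal D_c$.
2. The adversary adds points of $\mathcal Z$ to the training set. Points can never be removed.
3. The learner retrains, the adversary sees the new model, and play returns to step 2.

We call such an adversary *oblivious*. Its cost is the total number of points it adds before a trained model is close to $\theta_p$. We compare this with the cost of an *informed* adversary, who knows $\mathcal D_c$ and induces $\theta_p$ exactly.

## 3 Related Work

Mei and Zhu (2015) introduced target models into poisoning, and Koh et al. (2018) developed the KKT attack. The closest work is Suya et al. (2021), which builds on the online-learning approach of Steinhardt et al. (2017). We take the greedy step, the distance, the lower bound $n^*$ and the closeness condition from Suya et al. Lu et al. (2023) characterize reachable targets through gradients and give the gradient canceling attack. Costa et al. (2026) study globally optimal poisoning of logistic regression. All of these works assume that the clean data is known.

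Goldblum et al. (2020) list attacks with limited knowledge of the data as an open problem. Deng et al. (2021) ask whether hiding the training set helps the defender, and they separate informed from uninformed adversaries for the Lasso. Their uninformed adversary gets no feedback. Dasgupta et al. (2019) use feedback to teach a black-box learner over a finite hypothesis class, losing logarithmic factors in the sizes of the class and the example pool. Their learner has no hidden training set that opposes the teacher.

Our attack can be viewed as a Frank–Wolfe method with constant step size (Frank and Wolfe, 1956; Freund and Grigas, 2016) in which shrinking the iterate has a cost. Replacement steps also appear in sparse optimization (Shalev-Shwartz et al., 2010). Points that cancel earlier poison were used as camouflage by Di et al. (2023). A geometric phase followed by an additive phase is familiar from greedy covering (Wolsey, 1982), and $\Pi(0,\kappa)=1+\ln\kappa$.

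Our lower bound uses a chain of hidden directions, an idea from oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Paying for movement rather than queries is related to nested convex body chasing (Bubeck et al., 2020) and to path lengths of gradient flows (Gupta et al., 2021). We use no results from these two areas.

## 4 Poisoning Attack without the Training Set

For a point $z$ and a multiset $A$, write
$$\Delta_z(\theta)=f_z(\theta)-f_z(\theta_p),\qquad \Delta_A=\sum_{z\in A}\Delta_z,\qquad F=\Delta_{\mathcal D_c}.$$

**Definition 1 (Distance and closeness).** The *loss-based distance* to the target is $D(\theta)=\max_z\Delta_z(\theta)$. A model is *$\epsilon$-close* if $D(\theta)\le\epsilon$. For $k>0$, *$k$-bi-directional closeness* holds if
$$-\Delta_z(\theta)\le k\,D(\theta)\qquad\text{for all }z\in\mathcal Z,\ \theta\in\Theta.$$

We assume this condition throughout. It implies $D\ge0$ on $\Theta$. It holds with $k=L/\varrho$ whenever the convex hull of the subgradients of the $f_z$ at $\theta_p$ contains the ball of radius $\varrho$ about the origin, since then $D(\theta)\ge\varrho\|\theta-\theta_p\|$. Appendix B gives an explicit $k$ for SVMs.

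Suya et al. state both notions for the unregularized loss. Their proof bounds our $D$ and then divides by a constant $\gamma$. The same conversion here replaces $\epsilon$ by $\gamma\epsilon$. Our lower bounds hold for both versions of the distance.

In this notation, their lower bound is
$$n^*=\min\{n\ge0:\ F+nD\ge0\text{ on }\Theta\}.$$
Indeed, if $A$ induces $\theta_p$, then $0\le F+\Delta_A\le F+|A|D$. Closeness gives $n^*\le kN$.

### 4.1 Model-Targeted Poisoning with Replacement

A point that helps at one stage of an attack can push the model away from the target later. The adversary cannot delete it, but can neutralize it.

**Definition 2 (Antidote).** An *antidote* for $z$ is a random multiset $A$ with $|A|\le\lceil k\rceil$ and $\mathbb E|A|\le k$, such that
$$\Delta_z(\theta)+\Delta_A(\theta)\ge\langle\psi,\theta-\theta_p\rangle\qquad\text{for all }\theta\in\Theta,$$
where $\psi$ is a random vector with $\mathbb E\psi=0$ and $\mathbb E\|\psi\|^2\le\lceil k\rceil^2L^2$.

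Every point has an antidote, and it does not depend on the clean data (Lemma 1).

The attack keeps its active points in *slots*, which start empty. A **replacement round** at the current model $\theta$ has three steps.

1. Choose a slot uniformly at random. If it holds a point, add a freshly sampled antidote for that point to the training set.
2. Add $z^+\in\arg\max_z\Delta_z(\theta)$ to the training set, and overwrite the slot with $z^+$.
3. Observe the retrained model.

A **greedy step** only adds $z^+$ and observes the retrained model.

> **Algorithm 1: ReplacementPoisoning**
>
> **Input:** $\theta_p$, accuracy $\epsilon$, integer $n$, and $\kappa>1$ with $D(\theta_c)\le\kappa\epsilon$.
>
> 1. Set $\tau=\ln\frac{\kappa+k}{1+k}$ and create $n$ empty slots.
> 2. Perform $\lceil n\tau\rceil$ replacement rounds.
> 3. Perform greedy steps until the current model is $\epsilon$-close.

### 4.2 Convergence of the Attack

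**Theorem 1.** *If $n\ge\max(n^*,1)$ and $\beta\le\epsilon$, then Algorithm 1 ends with an $\epsilon$-close model, and the number $T$ of points it adds satisfies*
$$\mathbb E\,T\le\Big(1+2(k+2)^2\frac\beta\epsilon\Big)\,\Pi(k,\kappa)\,n+k+1 .$$

**Proof idea.** We track how far $\theta_p$ is from minimizing the poisoned objective. A greedy step lowers this gap by about $D(\theta)$. By the definition of $n^*$, the gap can exceed $nD(\theta)$ only to the extent that the active poisoning points now work against the target. Neutralizing a random one recovers a $1/n$ fraction of that harm. Each round therefore contracts the gap by a factor $1-1/n$. Once the gap is small, antidotes are no longer worth their cost. The full proof is in Appendix A.

**Remark 1.** The benchmark need not be exact induction. Suppose only that some $n$ points induce an $\epsilon'$-close model, where $\epsilon'\le\epsilon/4$. Then the bound holds with an extra factor $1+O_k(\epsilon'/\epsilon)$.

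**Remark 2.** The proof uses the clean data only through $F$ and its strong convexity. Adding $c$ copies of every point amounts to dividing $F$ by $c$, which replaces $(n^*,\beta)$ by $(n^*/c,c\beta)$. Taking $c$ to be a small multiple of $\epsilon/\beta$ makes the number of retrainings depend on $n^*$ and $N$ only through the poisoning rate $n^*/N$.

The greedy attack needs no budget in advance. The following variant keeps that feature by adding slots whenever progress is too slow.

> **Algorithm 2: BudgetFreePoisoning**
>
> **Input:** $\theta_p$, accuracy $\epsilon<D(\theta_c)$, and $\eta\in(0,1)$.
>
> Set $H=D(\theta_c)$, $\ell=\ln(H/\epsilon)$ and $m=1$. While $H>\epsilon$, run the following *epoch*.
>
> 1. Set $h=\max(\epsilon,He^{-\sqrt\ell})$.
> 2. Perform up to $\lceil(1+\eta)m\sqrt\ell\rceil$ replacement rounds with $m$ slots, stopping as soon as $D(\theta)\le h$.
> 3. If $D(\theta)\le h$, the epoch *succeeds*: set $H=D(\theta)$. Otherwise it *fails*: add empty slots to increase $m$ to $\lceil(1+\eta)m\rceil$.

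**Theorem 2.** *Fix $k$ and $\eta$, and let $\kappa=D(\theta_c)/\epsilon$. As $\kappa\to\infty$ and $(\beta/\epsilon)\ln\kappa\to0$, with probability $1-o(1)$ Algorithm 2 reaches an $\epsilon$-close model using at most*
$$\big((1+\eta)^3+o(1)\big)\,\Pi(k,\kappa)\,(n^*+1)$$
*points.*

### 4.3 Lower Bound on the Number of Poisoning Points

By *SVM* we mean $f_{(x,y)}(\theta)=(1-y\langle\theta,x\rangle)_++\frac\lambda2\|\theta\|^2$ on $\mathcal X\times\{\pm1\}$. Clean points and poisoning points come from the same domain.

**Theorem 3 (Lower Bound).** *Let $k,\kappa>1$ and $\eta\in(0,1)$. There are a compact $\mathcal X\subset\mathbb R^d$, a target $\theta_p$ and $\epsilon>0$ with the following property. For every sufficiently large $n$, there are $N$, $\lambda$ and a distribution over clean sets of size $N$ such that, for the SVM:*

*(a) $k$-bi-directional closeness holds and $\beta\le\eta\epsilon$.*

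*(b) For every clean set in the support, $D(\theta_c)\le\kappa\epsilon$, and some $n$ poisoning points induce $\theta_p$ exactly.*

*(c) With probability at least $1-\eta$, any given oblivious adversary needs at least $(1-\eta)\,\Pi(k,\kappa)\,n$ points to reach an $\epsilon$-close model. The adversary may be randomized and may know the distribution.*

**Proof idea.** The clean data confines the model to a simplex whose vertices are revealed one at a time. To get past the first vertex, the adversary must add points of a certain type. One point of that type helps in every later direction, but it is hidden among many that do about $k$ times as much harm. The adversary learns of each harm only after causing it, and must then repair it. The full proof is in Appendix C.

Define the *price of secrecy* as the best worst-case value of $\mathbb E\,T/n$ for an oblivious adversary who is told that $n$ points suffice for an informed one. The worst case is over all instances with $k$-bi-directional closeness and $D(\theta_c)\le\kappa\epsilon$, in the limit $n\to\infty$, $\beta/\epsilon\to0$. Theorems 1 and 3 give the following.

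**Corollary 1.** *For all $k,\kappa>1$, the price of secrecy is exactly $\Pi(k,\kappa)$, and linear SVMs attain it.*

Since $\Pi(k,\kappa)\to\kappa$ as $k\to\infty$, the closeness condition cannot be dropped. Without it, no oblivious attack improves on the ratio $\kappa$.

The domain in Theorem 3 is designed to attain the exact constant. Logarithmic growth already occurs on a box.

**Proposition 1.** *Theorem 3 holds with $\mathcal X=[-1,1]^d$ and $k=3$ if $\Pi(k,\kappa)$ is replaced by $1+\ln\kappa$.*

The price is finite only because the adversary receives repeated feedback.

**Proposition 2.** *For any $C$ and $Q$, the instances in Theorem 3 can be chosen so that every oblivious adversary limited to $Cn$ points and $Q$ retrainings fails with probability at least $1-\eta$.*

### 4.4 The Exact Ratio of the Greedy Attack

**Theorem 4.** *If $n\ge\max(n^*,1)$, $\beta\le\epsilon$ and $D(\theta_c)\le\kappa\epsilon$ with $\kappa>1$, then the greedy attack reaches an $\epsilon$-close model within*
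$$1+(1+\beta/\epsilon)\,\kappa^{\beta/(2\epsilon)}\,\Gamma(k,\kappa)\,n$$
*points. Conversely, the instances in Theorem 3 can be chosen so that, with probability at least $1-\eta$, it needs at least $(1-\eta)\Gamma(k,\kappa)n$ points. This holds for every tie-breaking rule that does not consult $\mathcal D_c$.*

Thus the polynomial dependence on $1/\epsilon$ is a property of the greedy attack itself, and no sharper analysis can remove it.

## 5 Conclusion

Against a convex learner whose retrained models are visible, hiding the training set raises the cost of model-targeted poisoning by a factor of at most $\Pi(k,\kappa)$, and this factor is attained. It is logarithmic in the accuracy and does not depend on the dimension. Stronger protection from secrecy requires limiting what the adversary can observe.

Our lower bounds are worst-case constructions in high dimension, so the price on particular data distributions may be smaller. The exact price at finite $\kappa$ without a budget remains open, as do noisy observations and non-convex learners.

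## A Proofs of the Upper Bounds

Let $F_t$ be the sum of $\Delta_z$ over the whole training set after $t$ rounds or steps, and let $\theta_t$ be its minimizer on $\Theta$. Put
$$D_t=D(\theta_t),\qquad \delta_t=-F_t(\theta_t)\ge0,\qquad b=\lceil k\rceil+1.$$
The definition of $n^*$ gives $\delta_0\le n^*D_0$. We begin with three lemmas.

**Lemma 1.** *Every $z\in\mathcal Z$ has an antidote that does not depend on $\mathcal D_c$.*

*Proof.* By closeness, $\theta_p$ minimizes $\Delta_z+kD$ on $\Theta$. So there are $g\in\partial f_z(\theta_p)$ and $\bar g\in\partial D(\theta_p)$ with $\langle g+k\bar g,\theta-\theta_p\rangle\ge0$ on $\Theta$.

For a maximum of finite convex functions that depend continuously on a compact index, the subdifferential is the convex hull of the subdifferentials of the active functions (Hiriart-Urruty and Lemaréchal, 1993, Theorem VI.4.4.2). Hence $\bar g=\sum_iw_ig_i$ is a finite convex combination with $g_i\in\partial f_{z_i}(\theta_p)$.

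Draw $i$ with probability $w_i$. Independently draw $K\in\{\lfloor k\rfloor,\lceil k\rceil\}$ with mean $k$, and let $A$ consist of $K$ copies of $z_i$. Then
$$\Delta_z(\theta)+\Delta_A(\theta)\ge\langle g+Kg_i,\theta-\theta_p\rangle\ge\langle Kg_i-k\bar g,\theta-\theta_p\rangle.$$
The vector $\psi=Kg_i-k\bar g$ has mean zero and second moment at most $\lceil k\rceil^2L^2$. ∎

**Lemma 2.** *If the multiset $A$ is added at time $t$, then $\delta_{t+1}\le\delta_t-\Delta_A(\theta_t)+|A|^2\beta/2$.*

*Proof.* For $\theta\in\Theta$ at distance $x$ from $\theta_t$, strong convexity and the Lipschitz bound give
$$F_t(\theta)+\Delta_A(\theta)\ge-\delta_t+\tfrac{\lambda N}2x^2+\Delta_A(\theta_t)-|A|Lx.$$
Minimize the right side over $x$. ∎

Now consider a sequence of replacement rounds. Let $\Lambda_t$ be the sum of $\Delta_z(\theta_t)$ over the points currently in slots. Let $S_t$ be the sum of the vectors $\psi$ of all antidotes used so far, and put $\nu_t=\|S_t\|^2/(2\lambda N)$. Since $S_t$ is a martingale, $\mathbb E\nu_t\le tb^2\beta/2$. Write $\mathbb E_t$ for expectation given the first $t$ rounds.

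**Lemma 3.** *After $t$ replacement rounds,*
$$\delta_t+\Lambda_t\le n^*D_t+\nu_t.\tag{1}$$
*If the next round uses $m$ slots, then*
$$\mathbb E_t\delta_{t+1}\le\delta_t-D_t+\frac{\Lambda_t}m+\frac{b^2\beta}2,\tag{2}$$
*and consequently*
$$\mathbb E_t\delta_{t+1}\le\Big(1-\frac1m\Big)\delta_t-\Big(1-\frac{n^*}m\Big)D_t+\frac{\nu_t}m+\frac{b^2\beta}2.\tag{3}$$

*Proof.* The function $F+n^*D$ is $\lambda N$-strongly convex and attains its minimum $0$ on $\Theta$ at $\theta_p$. It is therefore at least $\frac{\lambda N}2\|\theta-\theta_p\|^2$ on $\Theta$. Group each point that has left its slot with its antidote. Definition 2 gives
$$-\delta_t\ge-n^*D_t+\tfrac{\lambda N}2\|\theta_t-\theta_p\|^2+\Lambda_t+\langle S_t,\theta_t-\theta_p\rangle\ge-n^*D_t+\Lambda_t-\nu_t,$$
which is (1).

The next round adds $z^+$, with $\Delta_{z^+}(\theta_t)=D_t$. If the chosen slot holds $z$, it also adds an antidote $A$ with $\mathbb E\Delta_A(\theta_t)\ge-\Delta_z(\theta_t)$. Averaging over slots and applying Lemma 2 gives (2). Substituting (1) gives (3). ∎

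**Proof of Theorem 1.** Let $W=\lceil n\tau\rceil$ and $\omega=(1-1/n)^W$, so that $\omega(\kappa+k)\le1+k$. For $t<W$ we have $t/n\le\tau$, and (3) with $m=n$ gives
$$\mathbb E\delta_{t+1}\le(1-1/n)\,\mathbb E\delta_t+(1+\tau)b^2\beta/2.$$
Hence
$$\mathbb E\delta_W\le\omega n\kappa\epsilon+n(1+\tau)b^2\beta/2.$$

A round needs no antidote when its slot is chosen for the first time. The expected number of such rounds is $n(1-\omega)$. So the number $T_1$ of points added in replacement rounds satisfies
$$\mathbb E\,T_1\le W+k\big(W-n(1-\omega)\big).$$

By Lemma 2, a greedy step from a model that is not $\epsilon$-close lowers $\delta$ by at least $\epsilon-\beta/2$. Since $\delta\ge0$, the number $T_2$ of greedy steps satisfies
$$T_2\le\frac{\delta_W}{\epsilon-\beta/2}\le\Big(1+\frac\beta\epsilon\Big)\frac{\delta_W}\epsilon.$$
Adding the two bounds, and using $\omega\kappa\le b^2$ and $\beta\le\epsilon$, we get
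$$\begin{aligned}\mathbb E\,T&\le(1+k)W-kn+n\omega(\kappa+k)+(2+\tau)b^2n\beta/\epsilon\\&\le n+(1+k)n\tau+(1+k)+(2+\tau)b^2n\beta/\epsilon.\end{aligned}$$
Finally, $\Pi=1+(1+k)\tau$, $2+\tau\le2\Pi$ and $b\le k+2$. ∎

**Proof of Remark 1.** Let $A$, of size $n$, induce $\theta'$ with $D(\theta')\le\epsilon'$. Put $c=(F+\Delta_A)(\theta')$ and $\delta'_t=\delta_t+c$. On $\Theta$ we have $F+nD\ge c+\frac{\lambda N}2\|\theta-\theta'\|^2$. This gives $\delta'_0\le nD_0$, and the proof of (1) gives
$$\delta'_t+\Lambda_t\le nD_t+\nu_t-\langle S_t,\theta'-\theta_p\rangle.$$
The new term has mean zero, so the bound on $\mathbb E\delta_W$ above holds for $\mathbb E\delta'_W$.

If $j$ points have been added by time $t$, then
$$\delta'_t\ge c-F_t(\theta')\ge\Delta_A(\theta')-j\epsilon'\ge-(kn+j)\epsilon'.$$
Therefore $T_2\le\big(\delta'_W+(kn+T_1)\epsilon'\big)/(\epsilon-\beta/2-\epsilon')$. Taking expectations proves the claim. ∎

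**Proof of Theorem 2.** Let $\bar m$ be the first possible slot count that is at least $(1+\eta)n^*$. Then $\bar m\le(1+\eta)^2n^*+1$.

For the analysis, abort the run if an epoch with $\bar m$ slots fails. The run then has at most $\lceil\sqrt\ell\rceil$ successful epochs, and at most one failed epoch for each slot count up to $\bar m$. These counts sum to $O(\bar m)$. So the number of rounds is at most a deterministic $\bar W=(1+\eta+o(1))\bar m\ell$.

Also abort if $\nu_t>\eta\bar m\epsilon/8$. By Doob's maximal inequality, this has probability $O(\ell\beta/\epsilon)=o(1)$.

We now bound the probability of the first kind of abort. Condition on a time $t'$ at which $H$ is set and the run continues. By (1) and closeness,
$$\delta_{t'}\le(n^*+k\bar m)H+\nu_{t'}\le(k+2)\bar mH.$$
Let $G$ be the event that an epoch with $\bar m$ slots starts under this value of $H$, and let $t''$ be its starting time. Since $\Lambda_t\le mD_t$, inequality (2) shows that $\delta_t-tb^2\beta/2$ is a supermartingale. Optional stopping and $\delta\ge0$ give
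$$\mathbb E[\delta_{t''}\mathbf 1_G]\le(k+2)\bar mH+\bar Wb^2\beta/2\le(k+3)\bar mH$$
once $\ell\beta/\epsilon$ is small.

Before each round of this epoch we have $D_t>h\ge\epsilon$ and $\nu_t\le\eta\bar m\epsilon/8$. Also $1-n^*/\bar m\ge\eta/2$. For small $\beta/\epsilon$, (3) therefore gives
$$\mathbb E_tV_{t+1}\le(1-1/\bar m)V_t,\qquad V_t=\delta_t+\eta\bar mh/4.$$
Since $V_t\ge\eta\bar mh/4$ and $H\le he^{\sqrt\ell}$, the probability that the epoch starts and plays all its rounds is at most
$$e^{-(1+\eta)\sqrt\ell}\Big(1+\frac{4(k+3)}\eta e^{\sqrt\ell}\Big)=O\big(e^{-\eta\sqrt\ell}\big).$$
A union bound over the at most $\lceil\sqrt\ell\rceil$ values of $H$ shows that the run aborts with probability $o(1)$.

Each round adds at most $b$ points, and at most $1+k$ in conditional expectation. By Azuma's inequality, the total is at most $(1+k+o(1))\bar W$ with probability $1-o(1)$. The theorem follows because $\Pi(k,\kappa)\sim(1+k)\ell$. ∎

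**Proof of the upper bound in Theorem 4.** After $t$ greedy steps, closeness gives $F_t\ge-(n+kt)D$, so $\delta_t\le(n+kt)D_t$. Put $\alpha=1-\beta/(2\epsilon)$. While $D_t>\epsilon$, Lemma 2 gives $\delta_{t+1}\le\delta_t-\alpha D_t$. Therefore
$$\delta_t\le\delta_0\exp\Big(-\sum_{i<t}\frac\alpha{n+ki}\Big)\le n\kappa\epsilon\,(1+kt/n)^{-\alpha/k}.$$
If the attack is still running at time $t$, it ends within $\delta_t/(\alpha\epsilon)$ further steps. Taking $t=\lceil n(\kappa^{k/(1+k)}-1)/k\rceil$ bounds the total by
$$1+\frac nk\big(\kappa^{k/(1+k)}-1\big)+\frac n\alpha\,\kappa^{1-\alpha/(1+k)}.$$
Now use $1/\alpha\le1+\beta/\epsilon$ and $\Gamma=(\kappa^{k/(1+k)}-1)/k+\kappa^{k/(1+k)}$. ∎

## B Instantiating the Framework for SVM

Identify $(x,y)$ with $z=yx$, so that $\mathcal Z=\mathcal X\cup-\mathcal X$. Call $\langle\theta_p,z\rangle$ the *margin* of $z$.

**Lemma 4.** *Suppose that:*

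*(i) for each $z\in\mathcal Z$ there is $c\in(0,r]$ such that $-z/c$ lies in $\mathcal Z$ and has margin at most $1$;*

*(ii) for some $h>\lambda$, the point $h\theta_p$ lies in $\mathcal Z$ and has margin at most $1$.*

*Then $k$-bi-directional closeness holds whenever $1+k\ge(1+r)/(1-\lambda/h)$.*

*Proof.* A subgradient of $f_z$ at $\theta_p$ is $\lambda\theta_p-z$ if $z$ has margin at most $1$, and $\lambda\theta_p$ otherwise. In the first case, give weight $1$ to $z$, weight $c$ to $-z/c$, and weight $w=(1+c)\lambda/(h-\lambda)$ to $h\theta_p$. In the second case, omit the middle point and put $c=0$.

In both cases the weighted subgradients sum to zero. So the weighted sum of the functions $\Delta$ is nonnegative, and $\Delta_z+(c+w)D\ge0$. This implies $D\ge0$. Moreover, $1+c+w=(1+c)/(1-\lambda/h)\le1+k$. ∎

For example, on the unit ball with $1\le\|\theta_p\|<\lambda^{-1/2}$, we may take
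$$1+k=\frac{1+\|\theta_p\|}{1-\lambda\|\theta_p\|^2}.$$
Sampling from $-z/c$ and $h\theta_p$ as in Lemma 1 gives explicit antidotes.

The next lemma shows that clean data can confine an SVM to a polytope. We write models as $\theta_p-u$.

**Lemma 5.** *Suppose $\langle\theta_p,e\rangle=1$ and $\mathcal X$ contains neighborhoods of $0$ and $e$. Let $P\subset e^\perp$ be a polytope in the unit ball with $0\in P$. Let $a\in\mathcal X$ have margin less than $1$. Fix $\mu>0$ and positive integers $n,\bar T$. For every sufficiently large $N$, with $\lambda=\mu/N$, there is a clean set of size $N$ such that:*

1. *$F(\theta_p-u)=-n\langle u,a-\lambda\theta_p\rangle+\frac\mu2\|u\|^2$ for $u\in P$;*
2. *after any addition of at most $\bar T$ points, the trained model lies in $\theta_p-P$;*
3. *adding $n$ copies of $a$ induces $\theta_p$.*

*Proof.* Write $P=\{u\in e^\perp:\langle a_i,u\rangle\le c_i,\ 1\le i\le I\}$. Scale the pairs $(a_i,c_i)$ down until all the points
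$$z_i=(1+c_i-\langle\theta_p,a_i\rangle)\,e+a_i$$
lie in $\mathcal X$. The point $z_i$ has margin $1+c_i$. So the total hinge loss of $e,e,z_1,\dots,z_I$ at $\theta_p-u$ is $\phi(u)+\langle u,e\rangle$, where
$$\phi(u)=|\langle u,e\rangle|+\sum_i(\langle u,z_i\rangle-c_i)_+.$$
The function $\phi$ is the total violation of a linear system whose solution set is $P$. By the error bound of Hoffman (1952), $\phi(u)\ge c_P\operatorname{dist}(u,P)$ for some $c_P>0$.

The clean set consists of $M$ copies of this collection and $N'=N-M(I+2)$ copies of $V/N'$, where
$$V=\mu\theta_p-Me-n(a-\lambda\theta_p).$$
For fixed $M$ and large $N$, the point $V/N'$ lies in $\mathcal X$ and its hinge loss is affine on $\|u\|\le2$. On that ball,
$$F(\theta_p-u)=M\phi(u)-n\langle u,a-\lambda\theta_p\rangle+\tfrac\mu2\|u\|^2.$$
This proves claim 1.

Suppose $\lambda\le1$ and at most $\bar T$ points are added. Apart from $M\phi$, the objective is Lipschitz on $\|u\|\le2$, with a constant independent of $M$ and $N$. Choose $M$ so that $Mc_P$ exceeds this constant. Projecting onto $P$ then never increases the objective on the ball. So the minimizer over $P$ is a local minimizer, and by convexity a global one. This proves claim 2.

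With $n$ copies of $a$ added, the objective near $u=0$ is $M\phi(u)+\frac{\mu+n\lambda}2\|u\|^2$. This proves claim 3. ∎

## C Proofs of the Lower Bounds

**Proof of Theorem 3.**

**Step 1: The instance.** Choose $1<\rho<r<k$, $1<\kappa'<\kappa$ and an integer $J$. Later we take $\rho$ close to $k$, $\kappa'$ close to $\kappa$, and $J$ large. Choose $s>0$ with
$$\rho(1-s)>1,\qquad\rho(1+s)<r,\qquad s(2+\rho)\le1.$$
Put $q=(\kappa')^{-1/J}$, $s_j=sq^j$ for $0\le j\le J$, $s_{J+1}=0$, and $\epsilon=s/\sqrt{\kappa\kappa'}$. Fix $C\ge\kappa$ and let $\bar T=\lceil Cn\rceil$. Since $\Pi,\Gamma\le\kappa$, only the first $\bar T$ poisoning points matter.

The remaining parameters are chosen in this order: a small $\xi>0$, an integer $B\ge J(C+1)/(\xi\eta)$, a small $\zeta>0$, and then large $\mu$, $n$ and $N$. Constants in $O(\cdot)$ depend only on parameters fixed before $\xi$.

Use orthonormal vectors $e_0,e_1$ and $e_{j,i}$ for $j\in[J]$, $i\in[B]$. Let $\theta_p=e_0+e_1$. For $w\in[B]^J$, define
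$$x_w=-\rho e_1+\sum_{j=1}^Je_{j,w_j}.$$
Let $\mathcal A$ consist of all the $x_w$ and the closed balls of radius $\zeta$ around $0$ and $e_0$. Set $\mathcal X=\mathcal A\cup\mathcal A/r$.

Draw a secret $\sigma\in[B]^J$ uniformly, and define the linearly independent vectors
$$v_0=-e_1/\rho,\qquad v_j=-\rho v_0+(1+\rho)e_{j,\sigma_j}\quad(1\le j\le J).$$
Then $\langle v_0,x_w\rangle=1$ for all $w$. For $j\ge1$, the product $\langle v_j,x_w\rangle$ is $1$ if $w_j=\sigma_j$ and $-\rho$ otherwise.

Let $P$ be the simplex with vertices $s_0v_0,\dots,s_Jv_J$ and $0$, where $0$ has index $J+1$. Take the clean set from Lemma 5 with $e=e_0$ and $a=x_\sigma$. There are finitely many secrets, so the same $N$ and $\lambda$ work for all of them.

Lemma 4 applies with $c=r$ on $\pm\mathcal A$, $c=1$ on $\pm\mathcal A/r$, and $h=\zeta/2$. As $r<k$, closeness holds for large $N$. Also $\beta=L^2/\mu\le\eta\epsilon$ for large $\mu$. This proves (a).

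**Step 2: Losses on the simplex.** Let $u\in P$ have barycentric coordinates $p_0,\dots,p_{J+1}$. Then $u=\sum_{j\le J}\alpha_jv_j$ with $\alpha_j=p_js_j$, and $|\langle u,x_w\rangle|\le s\rho$. By the choice of $s$, the hinge loss of $z$ at $\theta_p-u$ minus its hinge loss at $\theta_p$ behaves as follows.

- For $z=x_w$ or $z=\pm x_w/r$, it equals $\langle u,z\rangle$. We call these the *main* points.
- For $z=-x_w$, it is zero.
- For every other $z$, it is $\zeta$-Lipschitz on $P$, because $P\perp e_0$.

Every main point has $\langle v_j,z\rangle\le1$ for all $j$, with equality for $z=x_\sigma$. So, for small $\zeta$, the largest hinge difference is $\sum_j\alpha_j$, and $D(\theta_p-u)=\sum_j\alpha_j+O(\lambda)$.

Since $\sum_j\alpha_j\le s<\kappa\epsilon$, Lemma 5 gives (b) for large $N$. If $p_{J+1}=0$, then $\sum_j\alpha_j\ge s/\kappa'>\epsilon$. Hence, for large $N$, *an $\epsilon$-close trained model has $p_{J+1}>0$.*

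**Step 3: An optimality condition.** From now on, $t$ counts poisoning points. We may assume that the adversary sees the model after every point. For $0\le j\le J$, define
$$y_j(t)=n-\sum_z\langle v_j,z\rangle,$$
where the sum is over the main points among the first $t$ points. One point lowers $y_j$ by at most $1$.

By Lemma 5 and Step 2, the training objective on $P$ is
$$-\sum_{j\le J}\alpha_jy_j(t)+E_t(u),$$
where $E_t$ has Lipschitz constant at most $\mu+2n\lambda+\bar T(3\lambda+\zeta)$. Take $\zeta$, $\mu/n$ and $\lambda$ small enough that $E_t$ is $\xi n$-Lipschitz in each $\alpha_j$.

If the trained model has $p_i>0$, moving weight from vertex $i$ to another vertex cannot lower the objective. Therefore
$$p_i>0\quad\Longrightarrow\quad s_hy_h(t)\le s_iy_i(t)+O(\xi n)\quad\text{for all }h\le J,\tag{4}$$
where $s_iy_i$ means $0$ for $i=J+1$.

**Step 4: What the adversary knows.** Let $t_0=0$. For $1\le j\le J+1$, let $t_j$ be the first time $t\le\bar T$ at which the trained model has $p_i>0$ for some $i\ge j$, or $\infty$ if there is none. These times are nondecreasing. By Step 2, the adversary does not succeed at any time $t\le\bar T$ with $t<t_{J+1}$.

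Say that a main point *hits* $j\in[J]$ if its coordinate along $e_{j,\sigma_j}$ is nonzero. Fix $j$ and the adversary's random coins. Run the adversary against a simulated learner that minimizes the objective over the face with vertices $0,\dots,j-1$. This face and the objective on it do not depend on $\sigma_j$, since $\langle u,x_\sigma\rangle=\sum_i\alpha_i$. So the simulated run is independent of $\sigma_j$, and its first $\bar T$ points include at most $\bar T/B$ hits of $j$ in expectation.

Before time $t_j$, the true minimizer lies in this face, and is therefore the unique minimizer over the face. By induction, the real and simulated runs choose the same first $\min(t_j,\bar T)$ points. Markov's inequality and a union bound show that, with probability at least $1-\eta$, for every $j$ these points include at most $\xi n$ hits of $j$.

Assume this event. If $t_{J+1}=\infty$ we are done, so assume that it is finite. Define
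$$Y_j=(1+\rho)n-\rho\,y_0(t_j)\qquad(0\le j\le J).$$
Then $Y_0=n$. The definition of $v_j$ and the bound on hits give
$$y_j(t_j)=Y_j+O(\xi n)\qquad(0\le j\le J).\tag{5}$$

**Step 5: The cost of each stage.** Let $1\le j\le J$. At time $t_j$, some $i\ge j$ has $p_i>0$. If $i\le J$, then $t_i=t_j$ and so $Y_i=Y_j$. In all cases, (4) and (5) give
$$s_hy_h(t_j)\le s_iY_j+O(\xi n)\qquad\text{for all }h\le J.\tag{6}$$

Take $h=0$ and substitute $y_0(t_j)=((1+\rho)n-Y_j)/\rho$. This gives $(1+\rho s_i/s)Y_j\ge(1+\rho)n-O(\xi n)$. Since $s_i\le sq^j$,
$$Y_j\ge\frac{(1+\rho)n}{1+\rho q^j}-O(\xi n).\tag{7}$$
In particular, $Y_j>0$ for small $\xi$.

Now take $h=j-1$ in (6), which gives $y_{j-1}(t_j)\le qY_j+O(\xi n)$. Compare this with (5) for $j-1$. Since one point lowers $y_{j-1}$ by at most $1$,
$$t_j-t_{j-1}\ge Y_{j-1}-qY_j-O(\xi n).\tag{8}$$
At time $t_{J+1}$, inequality (4) gives $y_J\le O(\xi n)$, so
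$$t_{J+1}-t_J\ge Y_J-O(\xi n).\tag{9}$$

**Step 6: Summation.** Adding (8) over $j$, adding (9), and applying (7) gives
$$t_{J+1}\ge n+(1-q)\sum_{j=1}^JY_j-O(\xi n)\ge n\Big(1+(1-q)\sum_{j=1}^J\frac{1+\rho}{1+\rho q^j}-O(\xi)\Big).$$
As $J\to\infty$,
$$1+(1-q)\sum_{j=1}^J\frac{1+\rho}{1+\rho q^j}\ \longrightarrow\ 1+\int_{1/\kappa'}^1\frac{1+\rho}{x(1+\rho x)}\,dx=\Pi(\rho,\kappa').$$
Choose $\rho,\kappa'$ close to $k,\kappa$, then $J$ large, and then $\xi$ small. This proves (c). ∎

**Proof of the lower bound in Theorem 4.** Use the same instance and the event of Step 4. Before time $t_{J+1}$ we have $\sum_j\alpha_j>0$. By Step 2, the largest hinge difference is $\sum_j\alpha_j$. For small $\zeta$, every point not of the form $x_w$ achieves at most $(\rho/r)\sum_j\alpha_j$. So the greedy attack always adds some $x_w$.

Hence $y_0(t)=n-t$ and $Y_j=n+\rho t_j$. Inequality (8) becomes
$$(1+\rho q)Y_j\ge(1+\rho)Y_{j-1}-O(\xi n),$$
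and therefore
$$Y_J\ge n\Big(\frac{1+\rho}{1+\rho q}\Big)^J-O(\xi n).$$
The power tends to $(\kappa')^{\rho/(1+\rho)}$ as $J\to\infty$. By (9),
$$t_{J+1}\ge(Y_J-n)/\rho+Y_J-O(\xi n).$$
The resulting lower bound on $t_{J+1}/n$ approaches $\Gamma(\rho,\kappa')$. Choose the parameters as in Step 6. ∎

**Proof of Proposition 1.** Take $\theta_p=2e_0$ and $e=e_0/2$, with $J+1$ further blocks of $B$ coordinates. Lemma 4 with $r=2$ and $h=1/4$ gives closeness with $k=3$ for small $\lambda$.

For $0\le j\le J$, let $v_j$ have independent uniform entries $\pm1/B$ on block $j$ and zeros elsewhere. Let $a=B\sum_jv_j$. Then $\langle v_j,a\rangle=1$, and $|\langle v_j,z\rangle|\le1$ for all $z$ in the box. Take $s=1/2$, define $s_j$, $\epsilon$, $P$ and $t_j$ as above, and apply Lemma 5. Again $D=\sum_j\alpha_j+O(\lambda)$ on $P$. So (a) and (b) hold for large $\mu$ and $N$, and success requires $p_{J+1}>0$.

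Let $c_j(t)$ be the sum of $|\langle v_j,z\rangle|$ over the first $t$ points. For $z$ independent of $v_j$, we have $\mathbb E|\langle v_j,z\rangle|\le B^{-1/2}$. For large $B$, the simulation of Step 4 shows that, with probability at least $1-\eta$, we have $c_j(\min(t_j,\bar T))\le\xi n$ for all $j\le J$. Assume this event and $t_{J+1}<\infty$.

The total hinge loss of the poisoning points is $c_j(t)$-Lipschitz in $\alpha_j$. The argument of Step 3 shows that $p_i>0$ implies
$$s_h\big(n-c_h(t)\big)\le s_i\big(n+c_i(t)\big)+O(\xi n),$$
where the first term on the right is $0$ for $i=J+1$. Apply this at $t=t_j$, with $i\ge j$ and $h=j-1$. For $1\le j\le J+1$, we obtain
$$t_j-t_{j-1}\ge c_{j-1}(t_j)-c_{j-1}(t_{j-1})\ge(1-s_j/s_{j-1})\,n-O(\xi n).$$
Summing gives $t_{J+1}\ge\big(1+J(1-q)-O(\xi)\big)n$. Since $J(1-q)\to\ln\kappa'$, the claim follows. ∎

**Proof of Proposition 2.** Use the construction of Theorem 3 with $J\ge Q$, increasing $C$ to $\kappa$ if necessary. Define each $t_j$ using only time $0$ and the times at which the learner retrains. Steps 3–5 apply unchanged.

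On the event of Step 4, suppose that the adversary succeeds, so that $t_{J+1}$ is finite. If $t_j=t_{j-1}$ for some $j\le J$, then $Y_j=Y_{j-1}$, and (8) gives $(1-q)Y_j\le O(\xi n)$. This contradicts (7) for small $\xi$. Likewise, (7) and (9) give $t_{J+1}>t_J$. So $0<t_1<\dots<t_{J+1}$, which requires more than $Q$ retrainings. ∎
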